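# Affine-Invariant Error Bounds for Log-Euclidean Multi-Fidelity Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-Euclidean multi-fidelity covariance estimator changes when the data are expressed in other linear coordinates. We ask how much accuracy a bad choice of coordinates can cost. For sub-Gaussian data and surrogates that are accurate relative to the target covariance, we prove one finite-sample error bound that holds in all coordinate systems simultaneously. With one surrogate, the bound is minimax optimal up to a constant in Bhattacharyya distance. It is also optimal in the affine-invariant metric whenever the minimax error is bounded. The proof rests on an exact formula for the Bhattacharyya distance in terms of the difference of matrix logarithms. The same formula shows that equivalence classes of Gaussian measures on Hilbert space are affine spaces in log-Euclidean coordinates. Examples establish the limits of these results.

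## 1. Introduction

Covariance matrices of physical quantities are often severely ill-conditioned. Metric learning, whitening and likelihood evaluation use their inverses, and so require small *relative* error in every direction. Affine-invariant distances measure this error.

When samples are expensive, the log-Euclidean multi-fidelity (LEMF) estimator of Maurais et al. (2023a) reduces variance by applying control variates to logarithms of sample covariance matrices. It is positive definite and has a closed form.

**Dependence on the base** The matrix logarithm does not commute with linear changes of coordinates. There is therefore one LEMF estimator for each positive definite *base* used to rescale the data. Maurais et al. (2023a) analyze the log-Euclidean error when the rescaled covariance is near the identity, so their base must already approximate the unknown covariance. They also report affine-invariant errors, which that analysis does not cover. We ask: *does the LEMF estimator retain its variance reduction, in relative error, at an arbitrary base?*

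**Known comparisons of the two geometries** The log-Euclidean and affine-invariant geometries nearly agree close to the identity (Arsigny et al., 2007), and the log-Euclidean distance is always the smaller one (Bhatia, 2007). Sharon and Wendland (2026) give the sharp reverse factor in terms of the condition number $\kappa$. It grows like $\sqrt\kappa/\log\kappa$, so converting a log-Euclidean error bound gives no guarantee that is uniform in the base. The regression estimator of Maurais et al. (2023b) is affine-invariant, but is defined through nonlinear optimization.

**Our contribution: One guarantee for all bases** Although the two distances can be far apart, log-Euclidean *arithmetic* is stable in affine-invariant terms. The distortion caused by the logarithm is largely undone by the exponential, even when the two act at different matrices.

**Summary of main contributions**

**(a)** We bound the error of log-Euclidean combinations with arbitrary real weights, with constants independent of dimension, condition number and base (Corollary 3.3).

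**(b)** We prove that the LEMF estimator attains the multi-fidelity rate at all bases at once, with a matching lower bound for one surrogate (Propositions 3.5 and 3.6).

**(c)** We characterize equivalence of Gaussian measures by a linear condition on log-covariances (Proposition 3.7).

## 2. Log-Euclidean Estimation and Loss of Affine Equivariance

Let $y^{(0)},\dots,y^{(L)}$ be coupled, centered random vectors in $\mathbb R^d$ with covariances $\Sigma_\ell\in\mathbb S^d_{++}$. The target is $\Sigma=\Sigma_0$. From independent draws $\omega_1,\omega_2,\dots$, form
$$\hat\Sigma^{(\ell)}_n=\frac1n\sum_{i=1}^n y^{(\ell)}(\omega_i)\,y^{(\ell)}(\omega_i)^\top .$$
For sample sizes $n_0\le\dots\le n_L$ and real weights $\alpha_\ell$, the LEMF estimator is
$$\operatorname{Exp}\Big(\operatorname{Log}\hat\Sigma^{(0)}_{n_0}+\sum_{\ell=1}^L\alpha_\ell\big(\operatorname{Log}\hat\Sigma^{(\ell)}_{n_\ell}-\operatorname{Log}\hat\Sigma^{(\ell)}_{n_{\ell-1}}\big)\Big).\tag{1}$$
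To evaluate such a formula *at base* $G\in\mathbb S^d_{++}$, replace each input $X$ by $G^{-1/2}XG^{-1/2}$ and apply the inverse transformation to the output. We write $\hat\Sigma_G$ for (1) at base $G$. By polar decomposition, this covers every invertible linear change of coordinates.

**Invariant measures of error** Let $e^{\mu_1},\dots,e^{\mu_d}$ be the eigenvalues of $A^{-1}B$. The following quantities do not depend on the coordinates:
$$d_{\rm Aff}(A,B)^2=\sum_i\mu_i^2,\qquad K(A,B)=e^{\max|\mu_i|},\qquad \chi(A,B)=e^{\max\mu_i-\min\mu_i},$$
$$d_{\rm S}(A,B)^2=\log\det\frac{A+B}2-\frac12\log\det(AB)=\sum_i\log\cosh\frac{\mu_i}2 .$$
The S-divergence $d_{\rm S}^2$ is twice the Bhattacharyya distance between $N(0,A)$ and $N(0,B)$, and $d_{\rm S}$ is a metric (Sra, 2016). Since $\sqrt{1+u^2}-1\le\log\cosh u\le u^2/2$,
$$8d_{\rm S}^2\le d_{\rm Aff}^2\le 8d_{\rm S}^2+4d_{\rm S}^4.\tag{2}$$
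We write $\|\cdot\|$ for the operator norm and $\kappa(A)=\chi(A,I)$.

## 3. Error Bounds at Every Base

### 3.1. An Exact Formula and Its Consequences

We measure a symmetric perturbation $V$ of $\operatorname{Log}A$ by its first-order relative effect on $A$. In a basis where $A=\operatorname{diag}(e^{x_i})$, set
$$\|V\|_A^2=\big\|A^{-1/2}D\operatorname{Exp}_{\operatorname{Log}A}[V]\,A^{-1/2}\big\|_F^2=\sum_{i,j}V_{ij}^2\,s(x_i-x_j)^2,\tag{3}$$
where $s(x)=\sinh(x/2)/(x/2)$ and $s(0)=1$. This first-order quantity also controls perturbations of any size.

**Proposition 3.1.** *Let $A,B\in\mathbb S^d_{++}$ and $V=\operatorname{Log}B-\operatorname{Log}A$. Then*
$$d_{\rm S}(A,B)^2=\int_0^1(1-\tau)\operatorname{Tr}\big[V(A^\tau+B^\tau)^{-1}V(A^{-\tau}+B^{-\tau})^{-1}\big]\,d\tau,\tag{4}$$
*and consequently*
$$d_{\rm S}(A,B)\le \frac{\|V\|_A}{\sqrt2}\le\big(1+K(A,B)\big)\,d_{\rm S}(A,B).\tag{5}$$
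*Moreover, every symmetric $W$ satisfies*
$$\|W\|_A\le\sqrt{\chi(A,B)}\;\|W\|_B.\tag{6}$$

In the affine-invariant metric, the condition number enters at most through an iterated logarithm.

**Proposition 3.2.** *With $r=\|\operatorname{Log}B-\operatorname{Log}A\|_A$,*
$$d_{\rm Aff}(A,B)^2\le r^2\min\big\{4+r^2,\ \log(3+\log\kappa(A))\big\}.$$

For example, $d_{\rm Aff}\le2r$ whenever $\kappa(A)\le10^{16}$. Section 4.2 shows that both terms in the minimum have the right order.

### 3.2. Stability of Log-Euclidean Combinations

**Corollary 3.3.** *Let $P,P_k,A_k\in\mathbb S^d_{++}$ and $w_k\in\mathbb R$. Let*
$$M=\operatorname{Exp}\Big(\operatorname{Log}P+\sum_kw_k(\operatorname{Log}A_k-\operatorname{Log}P_k)\Big)$$
*be evaluated at any base. Then*
$$d_{\rm S}(M,P)\le\sum_k|w_k|\sqrt{\chi(P,P_k)}\,\big(1+K(A_k,P_k)\big)\,d_{\rm S}(A_k,P_k).$$

To see this, work in the coordinates of the base. Apply the left inequality in (5), the triangle inequality for $\|\cdot\|_P$, then (6), and finally the right inequality in (5). The resulting bound is invariant.

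Taking $P_k=P$ and $\sum_k w_k=1$ covers log-Euclidean means, interpolation and extrapolation. Taking $P=\Sigma$ and the pairs $(A_k,P_k)=(\hat\Sigma_n^{(\ell)},\Sigma_\ell)$ covers the LEMF estimator, with no distributional assumption.

### 3.3. The Error of the LEMF Estimator

Variance reduction requires more: the sampling errors of neighboring levels must still cancel after logarithms are taken. The following estimate preserves that cancellation.

**Proposition 3.4.** *For $A\in\mathbb S^d_{++}$, symmetric $X$, and $F=A^{-1/2}XA^{-1/2}$,*
$$\big\|D^2\operatorname{Log}_A[X,X]\big\|_A\le8\,\|F\|\,\|F\|_F .$$

Let $\|Z\|_{\psi_2}=\inf\{u>0:\mathbb Ee^{Z^2/u^2}\le2\}$. We assume that there are $b\ge1$ and $\varepsilon_0,\dots,\varepsilon_{L-1}\ge0$ such that, whenever $v^\top\Sigma v=1$,
$$v^\top\Sigma_\ell v\ge1/b,\qquad\|v^\top y^{(\ell)}\|_{\psi_2}\le b,\qquad\|v^\top(y^{(\ell)}-y^{(\ell+1)})\|_{\psi_2}\le\varepsilon_\ell .\tag{7}$$
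These conditions are affine-invariant and place no restriction on $\kappa(\Sigma)$. With $\alpha_0=1$ and $\alpha_{L+1}=\varepsilon_L=0$, define
$$R_t=\sqrt{d(d+t)}\,\sum_{\ell=0}^L\frac{|\alpha_\ell-\alpha_{\ell+1}|+|\alpha_{\ell+1}|\,\varepsilon_\ell}{\sqrt{n_\ell}} .$$
Constants $C_b$ depend only on $b$. The next proposition is our main result.

**Proposition 3.5.** *Assume (7), and let $t\ge0$ and $n_0\ge C_b(d+t)$. With probability at least $1-6(L+1)e^{-t}$, simultaneously for all bases $G$, the estimator $\hat\Sigma_G$ exists and satisfies*
$$d_{\rm S}(\hat\Sigma_G,\Sigma)^2\le C_bR_t^2,\tag{8}$$
$$d_{\rm Aff}(\hat\Sigma_G,\Sigma)^2\le C_bR_t^2\min\big\{1+R_t^2,\ \log(3+\log\chi(\Sigma,G))\big\}.\tag{9}$$
*If also $\mathbb E\,K(\hat\Sigma^{(\ell)}_n,\Sigma)^{24}\le b^{24}$ for each sample covariance in (1), then for every $G$ the mean-squared errors satisfy (8) and (9) with $t=0$.*

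The high-probability bounds allow the base to be chosen after seeing the data, even adversarially. For Gaussian samples, the moment condition holds after enlarging $b$, once $n_0/d$ exceeds an absolute constant (see Mourtada, 2022).

### 3.4. Optimality of the Rate

For $L=1$, $\alpha_1=1$ and $\varepsilon_0=\varepsilon$, we have $R_0=d(\varepsilon/\sqrt{n_0}+1/\sqrt{n_1})$. No estimator improves on this order.

**Proposition 3.6.** *There is an absolute constant $c>0$ with the following property. Let $L=1$, $0<\varepsilon\le1$ and $d\le n_0\le n_1$. For every positive definite estimator $\tilde\Sigma$, there is a jointly Gaussian pair satisfying (7) with $b=4$ and $\varepsilon_0=\varepsilon$ for which*
$$\mathbb P\Big(d_{\rm S}(\tilde\Sigma,\Sigma)\ge c\,d\,\big(\varepsilon/\sqrt{n_0}+1/\sqrt{n_1}\big)\Big)\ge c .$$

By (2), the same lower bound holds for $d_{\rm Aff}$. Thus, for $n_0\ge C_bd$, the LEMF estimator at its *worst* base is rate-optimal in $d_{\rm S}$. It is rate-optimal in $d_{\rm Aff}$ whenever $R_0$ is bounded.

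At fixed confidence, it reaches an affine-invariant tolerance $\eta\le1$ with
$$n_0=O(d+\varepsilon^2d^2/\eta^2),\qquad n_1=O(d^2/\eta^2).$$
Single-fidelity estimation needs order $d^2/\eta^2$ high-fidelity samples.

### 3.5. Discussion of the Infinite-Dimensional Limit

The constants in Section 3.1 are dimension-free, so the results extend to function space. Let $A$ be an injective, positive, trace-class operator on a separable real Hilbert space. Its logarithm is self-adjoint and bounded above. Let $\mathcal V_A$ be the Hilbert space of symmetric operators for which the sum in (3) is finite.

**Proposition 3.7.** *An operator $B$ is the covariance of a centered Gaussian measure equivalent to $N(0,A)$ if and only if $B=\operatorname{Exp}(\operatorname{Log}A+V)$ for some $V\in\mathcal V_A$.*

Hence each equivalence class is closed under log-Euclidean combinations with real weights summing to one. Minh (2023) describes the curved Fisher–Rao geometry of these classes. The log-Euclidean construction of Minh et al. (2014) uses regularized operators $A+\gamma I$, whereas Proposition 3.7 needs no regularization.

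## 4. Analytical Examples

### 4.1. High Correlation Does Not Replace Relative Accuracy

Let $\xi\sim N(0,I_2)$, $y^{(0)}=(\xi_1,\lambda\xi_2)$ and $y^{(1)}=(\xi_1,\sqrt\lambda\,\xi_2)$, with $0<\lambda<1$. Then $\chi(\Sigma,\Sigma_1)=1/\lambda$. As $\lambda\to0$, both the generalized correlation and the recommended weight of Maurais et al. (2023a) tend to one.

Let $m_n$ be the mean of $n$ samples of $\xi_1\xi_2$. To first order, the off-diagonal entry of $\Sigma^{-1/2}\hat\Sigma_I\Sigma^{-1/2}$ is
$$m_{n_0}+\alpha_1q\,(m_{n_1}-m_{n_0}),\qquad q=\frac{s(2\log\lambda)}{s(\log\lambda)}=\frac{\lambda^{1/2}+\lambda^{-1/2}}2 .$$
For $n_1=2n_0\to\infty$, the delta method gives asymptotic variance $(1+(1-\alpha_1q)^2)/(2n_0)$. The high-fidelity samples alone give $1/n_0$. The factor $\sqrt\chi$ in Corollary 3.3 therefore has the right order, and some relative assumption such as (7) is necessary.

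### 4.2. Sharpness of the Iterated Logarithm

**Proposition 4.1.** *For each integer $m\ge1$ there are $A,B\in\mathbb S^{m+1}_{++}$ with*
$$\|\operatorname{Log}B-\operatorname{Log}A\|_A^2=288m,\qquad\log\kappa(A)<2^{m+1},\qquad d_{\rm Aff}(A,B)\ge m.$$

Here $d_{\rm Aff}^2/r^2$ and both terms of the minimum in Proposition 3.2 are of order $m$.

### 4.3. Failure of Stronger Stability Bounds

**Proposition 4.2.** *Write $M=\operatorname{Exp}\big(\tfrac12(\operatorname{Log}A+\operatorname{Log}B)\big)$.*

*(a) For each $\eta>0$ there is $c_\eta>0$ such that, in every sufficiently large dimension, some $A,B$ satisfy $K(A,B)\le e^\eta$ and $K(M,A)\ge e^{c_\eta d}$.*

*(b) The ratio $d_{\rm S}(M,P)/\big(d_{\rm S}(A,P)+d_{\rm S}(B,P)\big)$ is unbounded over $d,A,B,P$.*

Two matrices can thus agree to one percent in every direction while their log-Euclidean mean differs from both by an arbitrarily large factor. In (a), $d_{\rm Aff}(A,B)\le\eta\sqrt d$ but $d_{\rm Aff}(M,A)\ge c_\eta d$. Corollary 3.3 is therefore false with $d_{\rm Aff}$, or the Thompson metric $\log K$, in place of $d_{\rm S}$. By (b), its factor $1+K$ cannot be replaced by a constant.

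## 5. Conclusions

Under a relative accuracy assumption on the surrogates, the LEMF estimator needs no preconditioning to achieve the multi-fidelity rate. The relevant conditioning is that of each surrogate covariance relative to the target. We have not optimized the constants in Proposition 3.5, and we do not know whether the extra factor in (9) is necessary when $R_t$ is large.

## A. Proof of Proposition 3.1

Put $X=A^\tau$, $Y=B^\tau$, $T=X+Y$ and $u(\tau)=\log\det T$. Since $T'=T\operatorname{Log}A+YV$,
$$u'=\operatorname{Tr}\operatorname{Log}A+\operatorname{Tr}(T^{-1}YV).$$
We have $X'=(\operatorname{Log}A)X$, $Y'=(\operatorname{Log}B)Y$ and $XT^{-1}Y=YT^{-1}X=(X^{-1}+Y^{-1})^{-1}$. Hence
$$(T^{-1}Y)'=T^{-1}\big(Y'T^{-1}X-X'T^{-1}Y\big)=T^{-1}V(X^{-1}+Y^{-1})^{-1}.$$
So $u''$ is the trace in (4). Also $u(0)=d\log2$ and $u'(0)=\frac12\log\det(AB)$. Taylor's formula $u(1)-u(0)-u'(0)=\int_0^1(1-\tau)u''\,d\tau$ gives (4).

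For any symmetric $V$, let $V_\tau=A^{\tau/2}VA^{-\tau/2}$. Then
$$\|V_\tau\|_F^2=\operatorname{Tr}(VA^{-\tau}VA^\tau)=\sum_{i,j}V_{ij}^2\cosh\big(\tau(x_i-x_j)\big).$$
Since $s(x)^2=2\int_0^1(1-\tau)\cosh(\tau x)\,d\tau$,
$$\|V\|_A^2=2\int_0^1(1-\tau)\operatorname{Tr}(VA^{-\tau}VA^\tau)\,d\tau.\tag{10}$$

The quantity $\operatorname{Tr}(VPVQ)$ is increasing in each of $P,Q\succeq0$. By the Löwner–Heinz theorem, $P\mapsto P^\tau$ is operator monotone for $0\le\tau\le1$. With $K=K(A,B)$, it follows that
$$\frac{A^{\mp\tau}}{1+K}\preceq(A^{\pm\tau}+B^{\pm\tau})^{-1}\preceq A^{\mp\tau}.$$
Comparing (4) with (10) proves (5).

Finally, choose $\beta,\gamma>0$ with $\beta B\preceq A\preceq\gamma B$ and $\gamma/\beta=\chi(A,B)$. Then $A^\tau\preceq\gamma^\tau B^\tau$ and $A^{-\tau}\preceq\beta^{-\tau}B^{-\tau}$. Substitution in (10) proves (6). ∎

## B. Proof of Proposition 3.2

The bound $4r^2+r^4$ follows from (2) and (5).

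For the other bound, let $V=\operatorname{Log}B-\operatorname{Log}A$ and $\Phi=B^{\tau/2}A^{-\tau/2}$, so that $\Phi'=\frac12\Phi V_\tau$. The curve $\Phi\Phi^\top$ joins $I$ to $B^{1/2}A^{-1}B^{1/2}$ with affine-invariant speed $\frac12\|V_\tau+V_\tau^\top\|_F$. Thus $d_{\rm Aff}(A,B)\le\int_0^1\|V_\tau\|_F\,d\tau$.

Let $\Lambda=1+\frac12\log\kappa(A)$. For $|x|\le\log\kappa(A)$,
$$\int_0^1\cosh(\tau x)\,d\tau=s(x)^2\,\frac x2\coth\frac x2\le\Lambda s(x)^2 .$$
Hence $\int_0^1\|V_\tau\|_F^2\,d\tau\le\Lambda r^2$. With $w(\tau)=2(1-\tau)+1/\Lambda$, Cauchy–Schwarz and (10) give
$$d_{\rm Aff}(A,B)^2\le\int_0^1w\|V_\tau\|_F^2\,d\tau\int_0^1\frac{d\tau}w\le2r^2\cdot\tfrac12\log(1+2\Lambda).\qquad∎$$

## C. Proof of Proposition 3.4

Take $A=\operatorname{diag}(e^{x_i})$. For a symmetric test matrix $Y$, put
$$E=A^{-1/2}YA^{-1/2},\qquad V=D\operatorname{Log}_A[X],\qquad W=D\operatorname{Log}_A[Y].$$
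Then $V_{ij}=F_{ij}/s(x_i-x_j)$, $\|V\|_A=\|F\|_F$ and $\|W\|_A=\|E\|_F$. Write $\Theta=\|F\|\,\|F\|_F\,\|E\|_F$. Since $W$ is arbitrary, it suffices to prove $|\langle D^2\operatorname{Log}_A[X,X],W\rangle_A|\le8\Theta$.

**Reduction to derivatives of the norm** Holding $V$ and $W$ fixed, define
$$q_1=\partial_t\langle V,W\rangle_{A+tX}\big|_{t=0},\qquad q_2=\partial_t\|V\|^2_{A+tY}\big|_{t=0}.$$
Differentiate the identity
$$\langle D\operatorname{Log}_A[X],D\operatorname{Log}_A[Y]\rangle_A=\operatorname{Tr}(A^{-1}XA^{-1}Y)$$
with respect to $A$ in the direction $X$. Then differentiate its version with both arguments equal to $X$ in the direction $Y$. This gives
$$q_1+\langle D^2\operatorname{Log}_A[X,X],W\rangle_A+\langle V,D^2\operatorname{Log}_A[X,Y]\rangle_A=-2\operatorname{Tr}(F^2E),$$
$$q_2+2\langle V,D^2\operatorname{Log}_A[X,Y]\rangle_A=-2\operatorname{Tr}(F^2E).$$
Eliminating the mixed term, as in Koszul's formula, yields
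$$\langle D^2\operatorname{Log}_A[X,X],W\rangle_A=-\operatorname{Tr}(F^2E)-q_1+\tfrac12q_2.\tag{11}$$
The trace has modulus at most $\Theta$. Since $\chi(A+tX,A)\le1+2|t|\|F\|+O(t^2)$, inequality (6) bounds the derivative of the quadratic form $\|\cdot\|_{A+tX}^2$ in modulus by $2\|F\|\,\|\cdot\|_A^2$. Hence $|q_1|\le2\Theta$.

**The bound on $q_2$** We use a Green's identity argument of Littlewood–Paley type. Related estimates for matrix martingales appear in Pisier and Xu (1997).

Let $\zeta_{ij}=(x_i-x_j)/2$. Let $\Psi_\tau$ multiply entry $(i,j)$ by $\sinh(\tau\zeta_{ij})/\sinh\zeta_{ij}$, read as $\tau$ when $\zeta_{ij}=0$. The divided-difference formula for derivatives of matrix functions gives
$$\partial_t(A+tY)^{\pm\tau}\big|_{t=0}=\pm A^{\pm\tau/2}\,\Psi_\tau(E)\,A^{\pm\tau/2}.$$
By Löwner–Heinz, $\Psi_\tau$ preserves positive semidefiniteness, and $\Psi_\tau(I)=\tau I$. Put $h=\Psi_\tau(F)$ and $k=\Psi_\tau(E)$. Then $\|h\|\le\|F\|$, and differentiating (10) gives
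$$q_2=2\int_0^1(1-\tau)\operatorname{Tr}\big[k(V_\tau V_\tau^\top-V_\tau^\top V_\tau)\big]\,d\tau.\tag{12}$$

Let $\delta Z=\frac12[\operatorname{Log}A,Z]$. This derivation multiplies entry $(i,j)$ by $\zeta_{ij}$, and $\operatorname{Tr}\delta Z=0$. With primes denoting $\tau$-derivatives,
$$h''=\delta^2h,\qquad k''=\delta^2k,\qquad V_\tau=h'+\delta h,\qquad W_\tau=k'+\delta k.$$
The last two equations are decompositions into symmetric and antisymmetric parts.

Set $\varphi=\operatorname{Tr}(kh^2)$. Expand $\varphi''$ by the product rule and subtract the expansion of $0=\operatorname{Tr}\delta^2(kh^2)$. The second derivatives cancel. Since $2(h')^2-2(\delta h)^2=V_\tau V_\tau^\top+V_\tau^\top V_\tau$, we obtain
$$\varphi''=\operatorname{Tr}\big[k(V_\tau V_\tau^\top+V_\tau^\top V_\tau)\big]+2\operatorname{Tr}\big[k'(h'h+hh')\big]-2\operatorname{Tr}\big[(\delta k)((\delta h)h+h\,\delta h)\big].$$
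The last two terms together have modulus at most
$$4\|F\|\big(\|k'\|_F\|h'\|_F+\|\delta k\|_F\|\delta h\|_F\big)\le4\|F\|\,\|W_\tau\|_F\|V_\tau\|_F .$$
By Cauchy–Schwarz and (10), the integral of this bound against $1-\tau$ is at most $2\Theta$. Also $\varphi(0)=\varphi'(0)=0$ and $\varphi(1)=\operatorname{Tr}(EF^2)\le\Theta$. Therefore
$$\int_0^1(1-\tau)\operatorname{Tr}\big[k(V_\tau V_\tau^\top+V_\tau^\top V_\tau)\big]\,d\tau\le3\Theta .$$
If $E\succeq0$, then $k\succeq0$, and (12) gives $|q_2|\le6\Theta$. Splitting a general $E$ into positive and negative parts gives $|q_2|\le6\sqrt2\,\Theta$. Thus (11) has modulus at most $(3+3\sqrt2)\Theta\le8\Theta$. ∎

Using $\|F\|_F\le\sqrt d\,\|F\|$ and polarizing with $\|F\|=\|E\|=1$, we also obtain
$$\|D^2\operatorname{Log}_A[X,Y]\|_A\le16\sqrt d\,\|F\|\,\|E\|.\tag{13}$$

## D. Proof of Proposition 3.5

**A deterministic bound** Work in the coordinates of an arbitrary base. Let $|X|=\|\Sigma^{-1/2}X\Sigma^{-1/2}\|$, which is independent of these coordinates.

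If $K(P,\Sigma)\le K$, then $\chi(P,\Sigma)\le K^2$ and $\|P^{-1/2}\Sigma^{1/2}\|^2\le K$. Thus (6) and (13) give
$$\|D\operatorname{Log}_P[X]\|_\Sigma\le K^2\|\Sigma^{-1/2}X\Sigma^{-1/2}\|_F\le K^2\sqrt d\,|X|,\tag{14}$$
$$\|D^2\operatorname{Log}_P[X,Y]\|_\Sigma\le16K^3\sqrt d\,|X|\,|Y|.\tag{15}$$

Define
$$\Delta_\ell=\hat\Sigma^{(\ell)}_{n_\ell}-\Sigma_\ell,\qquad Z_\ell=\operatorname{Log}\hat\Sigma^{(\ell)}_{n_\ell}-\operatorname{Log}\Sigma_\ell .$$
For $\ell<L$, define $\Delta'_\ell,Z'_\ell$ in the same way from $\hat\Sigma^{(\ell+1)}_{n_\ell}$ and $\Sigma_{\ell+1}$. The logarithm of (1) differs from $\operatorname{Log}\Sigma$ by
$$V=\sum_{\ell=0}^L(\alpha_\ell-\alpha_{\ell+1})Z_\ell+\sum_{\ell=0}^{L-1}\alpha_{\ell+1}(Z_\ell-Z'_\ell).\tag{16}$$

Let $K_\ell$ be the largest value of $K(\cdot,\Sigma)$ among the at most four matrices defining $Z_\ell,Z'_\ell$. The same bound holds on their convex hull. With $P_u=\Sigma_\ell+u\Delta_\ell$ and $P'_u=\Sigma_{\ell+1}+u\Delta'_\ell$, we have $Z_\ell=\int_0^1D\operatorname{Log}_{P_u}[\Delta_\ell]\,du$ and
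$$Z_\ell-Z'_\ell=\int_0^1\Big(D\operatorname{Log}_{P_u}[\Delta_\ell-\Delta'_\ell]+(D\operatorname{Log}_{P_u}-D\operatorname{Log}_{P'_u})[\Delta'_\ell]\Big)du .$$
Apply (14), and apply (15) along the segment from $P'_u$ to $P_u$. This gives
$$\|Z_\ell\|_\Sigma\le K_\ell^2\sqrt d\,|\Delta_\ell|,\tag{17}$$
$$\|Z_\ell-Z'_\ell\|_\Sigma\le16K_\ell^3\sqrt d\,\Big(|\Delta_\ell-\Delta'_\ell|+\big(|\Sigma_\ell-\Sigma_{\ell+1}|+|\Delta_\ell-\Delta'_\ell|\big)|\Delta'_\ell|\Big).\tag{18}$$
The right-hand sides do not depend on the base.

**Concentration** Let $v^\top\Sigma v=1$. Then $v^\top(\Delta_\ell-\Delta'_\ell)v$ is a centered average of independent copies of
$$v^\top(y^{(\ell)}-y^{(\ell+1)})\cdot v^\top(y^{(\ell)}+y^{(\ell+1)}).$$
By (7), this product has sub-exponential norm at most $2b\varepsilon_\ell$. Cauchy–Schwarz also gives $|\Sigma_\ell-\Sigma_{\ell+1}|\le2b\varepsilon_\ell$.

Put $\theta_\ell=\sqrt{(d+t)/n_\ell}$. Apply Bernstein's inequality on a $1/4$-net of the sphere with at most $9^d$ points (Vershynin, 2018, Sections 2.8 and 4.4). For every $t\ge0$, each of the three bounds
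$$|\Delta_\ell|,\ |\Delta'_\ell|\le C_b(\theta_\ell+\theta_\ell^2),\qquad|\Delta_\ell-\Delta'_\ell|\le C_b\,\varepsilon_\ell(\theta_\ell+\theta_\ell^2)\tag{19}$$
fails with probability at most $2e^{-t}$.

Suppose they hold at all levels and $n_0/(d+t)$ is large enough in terms of $b$. Then $|\Delta_\ell|,|\Delta'_\ell|\le1/(2b)$. Since $\Sigma/b\preceq\Sigma_\ell\preceq b^2\Sigma$, all sample covariances are positive definite and $K_\ell\le2b^2$. Equations (16)–(19) give $\|V\|_\Sigma\le C_bR_t$ at every base. Now (5) and Proposition 3.2 yield (8) and (9).

**Mean-squared errors** For $n_0\ge d$, integrating (19) bounds the $L^{16}$ norms of $|\Delta_\ell|$ and $|\Delta'_\ell|$ by $C_b\sqrt{d/n_\ell}$, and that of $|\Delta_\ell-\Delta'_\ell|$ by $C_b\varepsilon_\ell\sqrt{d/n_\ell}$. The moment condition bounds $K_\ell^3$ in $L^8$. Hölder's inequality in (17) and (18) then gives $(\mathbb E\|V\|_\Sigma^4)^{1/4}\le C_bR_0$. Taking expectations in (5) and Proposition 3.2 completes the proof. ∎

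## E. Proof of Proposition 3.6

We use the standard reduction to testing (Tsybakov, 2009, Chapter 2).

Let $m=d(d+1)/2$. At least half of the $2^m$ symmetric sign matrices $U$ satisfy $\|U\|\le C\sqrt d$ (Vershynin, 2018, Section 4.4). By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains a fraction at most $e^{-m/8}$ of all sign matrices. Greedy selection gives at least $e^{m/8}/2$ matrices of norm at most $C\sqrt d$ with
$$d^2/2\le\|U-U'\|_F^2\le4d^2\qquad(U\ne U').$$

Let $\xi,\xi'$ be independent standard Gaussian vectors, and let $\gamma>0$ be a small absolute constant. Consider two families indexed by $U$:

1. $y^{(0)}=y^{(1)}=J\xi$, with $J=I+\gamma U/\sqrt{n_1}$.
2. $y^{(1)}=\xi$ and $y^{(0)}=J\xi+\frac\varepsilon4\xi'$, with $J=I+\gamma\varepsilon U/\sqrt{n_0}$.

For small $\gamma$, all $J$ and all target covariances have spectrum in $[1/2,2]$. Since $N(0,\sigma^2)$ has $\psi_2$-norm $\sigma\sqrt{8/3}$, condition (7) holds with $b=4$ and $\varepsilon_0=\varepsilon$.

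In the first family, the Kullback–Leibler divergence between two laws of the full data is at most $Cn_1\|J-J'\|_F^2$. In the second it equals $8n_0\|J-J'\|_F^2/\varepsilon^2$. Both are at most $C\gamma^2d^2$.

On matrices with spectrum in $[1/2,2]$, the metric $d_{\rm S}$ is bounded below by an absolute multiple of the Frobenius distance. Also $\|J^2-J'^2\|_F\ge\|J-J'\|_F$. The targets are therefore $d_{\rm S}$-separated by $c\gamma d/\sqrt{n_1}$ in the first family and by $c\gamma\varepsilon d/\sqrt{n_0}$ in the second.

For $d$ above an absolute constant and $\gamma$ small, Fano's inequality shows that every estimator errs by at least half the separation with probability at least $c$, for some member of each family. For the remaining $d$, Pinsker's inequality for a pair $\pm U$ gives the same conclusion. Choose the family with the larger separation. ∎

## F. Proof of Proposition 3.7

By the Feldman–Hájek theorem (Bogachev, 1998, Corollary 6.4.11), equivalence holds exactly when $B=A^{1/2}(I+E)A^{1/2}$, with $E$ symmetric Hilbert–Schmidt and $I+E\succeq cI$ for some $c>0$.

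Let $H=\operatorname{Log}A$, and let $\Pi_m$ project onto the first $m$ eigenvectors of $A$. Since $H$ is bounded above, Duhamel's formula shows that $V\mapsto\operatorname{Exp}(H+V)$ is continuous in operator norm. Also $\|V\|\le\|V\|_A$, because $s\ge1$.

Suppose equivalence holds. Put $E_m=\Pi_mE\Pi_m$ and $B_m=A^{1/2}(I+E_m)A^{1/2}$. Then $B_m=\operatorname{Exp}(H+V_m)$, with $V_m$ supported on the first $m$ coordinates. The spectra of $I+E_m$ lie in one interval $[1/K,K]$. Integrating (14) along the segment between $B_m$ and $B_{m'}$, within a finite block, gives
$$\|V_m-V_{m'}\|_A\le K^2\|E_m-E_{m'}\|_F .$$
So $V_m$ converges to some $V\in\mathcal V_A$, and $B=\lim B_m=\operatorname{Exp}(H+V)$.

Conversely, let $V\in\mathcal V_A$ and write
$$\operatorname{Exp}(H+\Pi_mV\Pi_m)=A^{1/2}(I+E_m)A^{1/2}.$$
Proposition 3.2 bounds $\|\operatorname{Log}(I+E_m)\|_F$ by a number $\rho$ independent of $m$. Hence $\|E_m\|_F\le\rho e^\rho$ and $I+E_m\succeq e^{-\rho}I$. A subsequence converges weakly in Hilbert–Schmidt space to some $E$ with the same bounds. Passing to the limit entrywise gives $\operatorname{Exp}(H+V)=A^{1/2}(I+E)A^{1/2}$. ∎

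## G. Proofs of Propositions 4.1 and 4.2

**A path expansion** Let $H=\operatorname{diag}(x_i)$, let $F$ be symmetric, and set $V_{ij}=F_{ij}/s(x_i-x_j)$. Then $\|V\|_{e^H}=\|F\|_F$. The Dyson series for $\Gamma=e^{-H/2}e^{H+V}e^{-H/2}$ is
$$\Gamma=\sum_{p\ge0}\int_{0<t_1<\dots<t_p<1}\ \prod_{a=1}^pe^{(t_a-1/2)H}Ve^{-(t_a-1/2)H}\,dt .$$
Since $\int_0^1e^{(t-1/2)x}dt=s(x)$, this reads
$$\Gamma_{ij}=\sum_{p\ge0}\ \sum_{i=k_0,\dots,k_p=j}\mathbb P(T_1<\dots<T_p)\prod_{a=1}^pF_{k_{a-1}k_a}.\tag{20}$$
Here the $T_a$ are independent, with densities on $[0,1]$ proportional to $e^{t(x_{k_{a-1}}-x_{k_a})}$.

Some directed edge occurs at least $\lceil p/d^2\rceil$ times in each path, and its times are identically distributed. The probability in (20) is therefore at most $1/\lceil p/d^2\rceil!$. For fixed $d$ and $F$, limits in $H$ may thus be taken term by term.

**Proof of Proposition 4.1** Use indices $0,\dots,m$ and gaps $g_k=x_k-x_{k-1}=2^{m+1-k}$. Let $F_{k-1,k}=F_{k,k-1}=12$, with all other entries zero, and take $A=e^H$, $B=e^{H+V}$. Then $\|F\|_F^2=288m$ and $\log\kappa(A)=2^{m+1}-2$.

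All terms in (20) are nonnegative. Along the path $0,1,\dots,m$, the events $T_k\in(1/g_k,2/g_k)$ force the required ordering. Each has probability at least $e^{-1}-e^{-2}>e/12$. Thus $\Gamma_{0m}\ge e^m$, so $d_{\rm Aff}(A,B)\ge\log\|\Gamma\|\ge m$. ∎

**Proof of Proposition 4.2(a)** Let $F=N+N^\top$ with $N$ strictly lower triangular. Take $x_k=\sigma^k$ and let $\sigma\to\infty$.

A step to a larger index has its time concentrated near $0$, and a step to a smaller index has its time near $1$. The distance to that endpoint has scale $\sigma^{-j}$, where $j$ is the larger index. The probability in (20) therefore vanishes in the limit if the path has two consecutive steps in the same direction, or a downward step followed by an upward one. For one upward step followed by one downward step, it tends to one. Consequently,
$$\Gamma\to(I+N)^\top(I+N).\tag{21}$$

We choose $N$ using the classical fact that a bounded harmonic function can have an unbounded conjugate. On the unit disk, let $f(z)=\exp\big(\frac\eta\pi\arctan z\big)$. This function has real Taylor coefficients and satisfies
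$$f(0)=1,\qquad e^{-\eta/4}\le|f|\le e^{\eta/4},\qquad f(z_0)=-1\ \text{ for }z_0=i\tanh(\pi^2/\eta).$$
Let $I+N=\mathcal T_d(f)$ be the lower triangular Toeplitz matrix of its coefficients. This matrix and its inverse $\mathcal T_d(1/f)$ have norm at most $e^{\eta/4}$. By (21), $A=e^H$ and $B=e^{H+V}$ satisfy $K(A,B)\le e^\eta$ for large $\sigma$.

The mean $M=e^{H+V/2}$ corresponds to $I+N/2=\mathcal T_d(g)$, where $g=(1+f)/2$. Since $g(z_0)=0$, the transpose of the infinite Toeplitz matrix of $g$ annihilates $(1,z_0,z_0^2,\dots)$. Truncating this vector gives
$$s_{\min}(\mathcal T_d(g))\le\|g\|_\infty\,|z_0|^d\big/\sqrt{1-|z_0|^2}.$$
By (21), $K(M,A)\ge e^{c_\eta d}$ when $d$, and then $\sigma$, is large. ∎

**Proof of Proposition 4.2(b)** Now let $x_k=\sigma k$, and let $N$ be supported on the first subdiagonal. As $\sigma\to\infty$, only paths with $p$ upward steps followed by $q$ downward steps survive, with probability $1/(p!\,q!)$. Thus $\Gamma\to e^{N^\top}e^N$.

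Split the lower shift matrix into alternate entries, $S=S_1+S_2$, so that $S_1^2=S_2^2=0$. Take $P=e^H$ and $a>0$, and let $A$ and $B$ correspond to $N=2aS_1$ and $N=2aS_2$. Since $\|e^{\pm2aS_i}\|\le1+2a$, the limits of $d_{\rm S}(A,P)^2$ and $d_{\rm S}(B,P)^2$ are at most $d\log(1+2a)$.

The mean $M$ corresponds to $e^{aS}=\mathcal T_d(e^{az})$, whose singular values lie in $[e^{-a},e^a]$. By the Avram–Parter theorem (Avram, 1988), their empirical distribution converges as $d\to\infty$ to the law of $e^{a\cos\theta}$, with $\theta$ uniform. Hence
$$\lim_{d\to\infty}\lim_{\sigma\to\infty}\frac{d_{\rm S}(M,P)^2}d=\frac1{2\pi}\int_0^{2\pi}\log\cosh(a\cos\theta)\,d\theta\ge\frac{2a}\pi-\log2 .$$
Letting $a\to\infty$ proves the claim. ∎
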